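# A Short Stability Proof for Sample-based Moving Horizon Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krauss, Lopez and Müller showed that moving horizon estimation (MHE) from irregular measurements with bounded gaps is robustly globally exponentially stable (RGES), provided that the system is sample-based exponentially incrementally input/output-to-state stable (i-IOSS), the cost uses the i-IOSS weights, and the horizon is long enough. We give a two-step proof of this theorem with the same constants: the cost of the true trajectory bounds the estimation error, and one induction bounds that cost. The proof also covers arbitrary varying horizons above the same lower bound, and the horizon need not be as long as the largest sampling gap. For linear systems, we give a direct proof that uniform sample-based observability of the unstable part implies the i-IOSS assumption. Finally, a finite-state example shows that the exponent two in the horizon condition cannot be lowered in general.

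## I. INTRODUCTION

Moving horizon estimation reconstructs the state of a system by fitting a model trajectory to a window of recent data [2]. For nonlinear systems, its analysis usually rests on the detectability notion of i-IOSS [3]. When every output is measured, robust stability under this assumption is well understood, see, e.g., [4]–[6].

For irregular measurements, a sample-based form of i-IOSS was introduced in [7]. Krauss, Lopez and Müller [1] used its exponential version to prove that a sample-based MHE scheme is RGES. To our knowledge, theirs is the only earlier proof of this result. A related event-triggered scheme is analyzed in [8] under a different detectability assumption.

The proof in [1] first estimates the error over one window, treating short and full windows separately. It then decomposes the time axis into an initial segment and a backward sequence of windows of varying length. It iterates the estimate along this sequence and merges the result with a separate bound on the initial segment.

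In this paper, we show that this decomposition can be dispensed with (Section III-A). We prove one inequality that holds for every window, however short, and compare the cost of the true trajectory with a scalar first-order recursion. This gives the bound of [1, Theorem 1] under the same i-IOSS assumption and contraction condition. The particular horizon rule of [1] plays no role, and its requirement that the horizon be at least the largest sampling gap drops out. Two further sections are not needed for this proof. Section IV shortens the proof of the linear criterion in [1], and Section V shows by example that the loss caused by the only sampling-specific step of the stability proof is real.

The elementary ingredients have precedents. Cutting a window at its first measurement is due to [1]. Combining Young's inequality with optimality for this cost is due to [5], where Remark 2 also considers a related Lyapunov-like function. Induction against an exponential bound is standard and appears, for fixed horizons and regular sampling, in [6, proof of Theorem 2]. Our contribution to the stability theorem is the shorter argument built from these ingredients. No result of these papers is invoked in our proofs.

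## II. PRELIMINARIES AND SETUP

All time indices are integers. We write $\|x\|_P^2=x^\top Px$ for symmetric $P\succeq0$, and $\lambda_{\min}(P)$, $\lambda_{\max}(P)$ for the extreme eigenvalues. For $P_1,P_2\succ0$, the largest generalized eigenvalue $\lambda_{\max}(P_2,P_1)$ is the least $\lambda$ with $P_2\preceq\lambda P_1$. Empty sums are zero, and $0^0=1$.

The system is
$$
x_{t+1}=f(x_t,u_t,w_t),\qquad y_t=h(x_t,u_t,w_t), \tag{1}
$$
with known input $u_t\in\mathbb U\subseteq\mathbb R^m$ and unknown disturbance $w_t\in\mathbb W\subseteq\mathbb R^q$, where $0\in\mathbb W$. The continuous maps $f$ and $h$ send $\mathbb X\times\mathbb U\times\mathbb W$ into $\mathbb X\subseteq\mathbb R^n$ and $\mathbb Y\subseteq\mathbb R^p$, respectively. Any finite trajectory can therefore be continued indefinitely. For two trajectories with the same input, $\Delta x_j$, $\Delta w_j$ and $\Delta y_j$ denote the differences of their states, disturbances and outputs.

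**Definition 1 (Sampling set $K$ [1], [7]).** Let $d_1,d_2,\ldots$ be nonnegative integers with $d_{\max}:=\max_i d_i<\infty$, such that the sets
$$
K_i:=\{d_i,\ d_i+d_{i+1},\ d_i+d_{i+1}+d_{i+2},\ \ldots\},\qquad i\ge1,
$$
are infinite. We put $K:=\{K_1,K_2,\ldots\}$.

**Assumption 1 (Sample-based exponential i-IOSS [1]).** There are $P_1,P_2\succ0$, $Q,R\succeq0$ and $\eta\in[0,1)$ such that any two trajectories of (1) with the same input satisfy, for all $t\ge0$ and all $K_i\in K$,
$$
\|\Delta x_t\|_{P_1}^2\le\eta^t\|\Delta x_0\|_{P_2}^2+\sum_{j=0}^{t-1}\eta^{t-j-1}\|\Delta w_j\|_Q^2+\sum_{j\in K_i,\ j<t}\eta^{t-j-1}\|\Delta y_j\|_R^2. \tag{2}
$$

**Definition 2 (RGES).** An estimator with error $\hat e_t:=x_t-\hat x_t$ is RGES if there are $C_x,C_w>0$ and $\lambda_x,\lambda_w\in[0,1)$ such that
$$
\|\hat e_t\|\le C_x\lambda_x^t\|\hat e_0\|+C_w\sum_{j=0}^{t-1}\lambda_w^{t-j-1}\|w_j\|
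$$
for all $t\ge0$, all $x_0,\hat x_0\in\mathbb X$, and all inputs and disturbances.

## III. SAMPLE-BASED MHE

Let $K_s\in K$ be the set of measurement times, and let $\chi_j$ equal $1$ for $j\in K_s$ and $0$ otherwise. Fix an integer $M\ge1$, an initial estimate $\hat x_0\in\mathbb X$, and any horizon lengths with
$$
\min\{t,M\}\le M_t\le t. \tag{3}
$$
At time $t$, the window starts at $k=t-M_t$. The estimator minimizes
$$
J_t=2\eta^{M_t}\|\hat x_{k|t}-\hat x_k\|_{P_2}^2+\sum_{j=k}^{t-1}\eta^{t-j-1}\Big(2\|\hat w_{j|t}\|_Q^2+\chi_j\|\hat y_{j|t}-y_j\|_R^2\Big) \tag{4}
$$
over all trajectories $(\hat x_{\cdot|t},\hat w_{\cdot|t},\hat y_{\cdot|t})$ of (1) on $[k,t]$ that are driven by the known input and take values in $\mathbb X$, $\mathbb W$ and $\mathbb Y$. The weights are those of Assumption 1. As in [1], a minimizer is assumed to exist. The estimate $\hat x_t$ is the final state of any minimizer, and $J_t^*$ denotes the optimal value.

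The scheme of [1] is the special case $M\ge d_{\max}$ and
$$
M_t=\min\{t,M+\delta_t\},\qquad \delta_t:=t-1-\max\big(\{0\}\cup\{j\in K_s:j<t\}\big). \tag{5}
$$
This choice satisfies (3), because $M_0=0$ and $\delta_t\ge0$ for $t\ge1$.

**Remark 1.** Under (5), if $\delta_t>0$, the windows at times $t-1$ and $t$ have the same starting point and $J_t=\eta J_{t-1}+2\|\hat w_{t-1|t}\|_Q^2$. Continuing the previous minimizer with zero disturbance is then optimal, as noted in [1, Proposition 1]. Hence the implementation that uses $\hat x_t=f(\hat x_{t-1},u_{t-1},0)$ at these times is covered below.

### A. STABILITY ANALYSIS

The following statement contains [1, Theorem 1].

**Theorem 1 (Sample-based MHE is RGES).** *Let Assumption 1 hold, let $K_s\in K$, and put $\lambda:=\lambda_{\max}(P_2,P_1)$. Suppose that $M\ge1$ satisfies $4\lambda^2\eta^M<1$ and that the horizons satisfy (3). Then $\rho:=(4\lambda^2)^{1/M}\eta$ lies in $[0,1)$, and the error of the estimator defined by (4) satisfies, for all $t\ge0$,*
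$$
\|\hat e_t\|\le2\sqrt{\frac{\lambda\,\lambda_{\max}(P_2)}{\lambda_{\min}(P_1)}}\,\sqrt\rho^{\,t}\|\hat e_0\|+2\sqrt{\frac{\lambda\,\lambda_{\max}(Q)}{\lambda_{\min}(P_1)}}\sum_{j=0}^{t-1}\sqrt\rho^{\,t-j-1}\|w_j\|. \tag{6}
$$

*Proof:* If $\lambda<1$, then (2) at $t=0$ forces $\mathbb X$ to be a single point, and the error is zero. So let $\lambda\ge1$, which gives $\eta\le\rho<1$. The true trajectory is feasible on the window $[k,t]$, $k=t-M_t$, and its cost is $2c_t$, where
$$
c_t:=\eta^{M_t}\|\hat e_k\|_{P_2}^2+\sum_{j=k}^{t-1}\eta^{t-j-1}\|w_j\|_Q^2 .
$$

*Step 1: The true cost bounds the error.* Take differences between the true and the optimal trajectory, and put $g_j:=\eta^{t-j-1}(\|\Delta w_j\|_Q^2+\chi_j\|\Delta y_j\|_R^2)$. Applying (2) from time $a$ gives
$$
\eta^{t-b}\|\Delta x_b\|_{P_1}^2\le\eta^{t-a}\|\Delta x_a\|_{P_2}^2+\sum_{j=a}^{b-1}g_j \tag{7}
$$
on every $[a,b]\subseteq[k,t]$ with $a\in K_s$ or $b-a\le d_{\max}$. Indeed, in the first case $a+K_i\subseteq K_s$ for some $i$ by Definition 1. In the second, choose $i$ with $d_i=d_{\max}$, so that (2) has no output term.

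Let $r$ be the first time $\ge k$ in $K_s\cup\{t\}$. Since $r-k\le d_{\max}$, (7) holds on both $[r,t]$ and $[k,r]$. Therefore
$$
\begin{aligned}
\|\hat e_t\|_{P_1}^2&\le\lambda\,\eta^{t-r}\|\Delta x_r\|_{P_1}^2+\sum_{j=r}^{t-1}g_j
\le\lambda\Big(\eta^{M_t}\|\Delta x_k\|_{P_2}^2+\sum_{j=k}^{t-1}g_j\Big)\\
&\le\lambda\,(2c_t+J_t^*)\le4\lambda c_t .
\end{aligned} \tag{8}
$$
The third inequality applies $\|\xi-\zeta\|^2\le2\|\xi\|^2+2\|\zeta\|^2$ to $\Delta x_k=\hat e_k-(\hat x_{k|t}-\hat x_k)$ and to $\Delta w_j=w_j-\hat w_{j|t}$. The last one is optimality.

*Step 2: A scalar recursion bounds the true cost.* Let $v_0:=\|\hat e_0\|_{P_2}^2$ and $v_{t+1}:=\rho v_t+\|w_t\|_Q^2$. We show $c_t\le v_t$ by strong induction. If $k=0$, this follows from $\eta\le\rho$. Otherwise $M_t\ge M$ by (3), so $k<t$ and $4\lambda^2\eta^{M_t}\le\rho^{M_t}$. By (8) at time $k$ and the induction hypothesis, $\|\hat e_k\|_{P_2}^2\le4\lambda^2v_k$. Hence
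$$
c_t\le\rho^{M_t}v_k+\sum_{j=k}^{t-1}\rho^{t-j-1}\|w_j\|_Q^2=v_t .
$$

Together, the two steps give
$$
\lambda_{\min}(P_1)\|\hat e_t\|^2\le4\lambda v_t=4\lambda\Big(\rho^t\|\hat e_0\|_{P_2}^2+\sum_{j=0}^{t-1}\rho^{t-j-1}\|w_j\|_Q^2\Big),
$$
and (6) follows by taking square roots term by term. ∎

**Remark 2.** Besides (5), condition (3) admits the fixed horizon $M_t=\min\{t,M\}$ mentioned in [1, Remark 3] and full information estimation, $M_t=t$. No separate argument is needed for either.

## IV. LINEAR SYSTEMS AND SAMPLE-BASED i-IOSS

We now turn to the verification of Assumption 1 for
$$
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+Du_t. \tag{9}
$$
Split $\mathbb R^n=E_{\rm s}\oplus E_{\rm us}$ into the $A$-invariant subspaces belonging to the eigenvalues of modulus $<1$ and $\ge1$, respectively. Let $\Pi$ be the projection onto $E_{\rm s}$ along $E_{\rm us}$, and let $(A_{\rm us},C_{\rm us})$ be the restriction of $(A,C)$ to $E_{\rm us}$.

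The next result is [1, Theorem 4], and it contains [1, Theorem 3]. The original proof passes through a sufficient condition from [7] and through the equivalence of max-based and sum-based bounds. We keep its observation that only finitely many sampling patterns occur, and need neither of these two tools.

**Theorem 2.** *Let $K$ be as in Definition 1. Suppose there is an integer $T\ge0$ such that, for every $t>T$, the matrix with block rows $C_{\rm us}A_{\rm us}^j$, $j\in K_1\cap[t-T-1,t-1]$, has full column rank. Then (9) satisfies Assumption 1.*

*Proof:* Fix $K_i\in K$ and $a\ge1$, and regard
$$
V:=\|\Pi\Delta x_a\|^2+\sum_{j=a}^{a+T}\|\Delta w_j\|^2+\sum_{j\in K_i\cap[a,a+T]}\|\Delta y_j\|^2
$$
as a quadratic form in $(\Delta x_a,\Delta w_a,\ldots,\Delta w_{a+T})$. If $V=0$, the disturbance differences vanish, $\Delta x_a\in E_{\rm us}$, and $C_{\rm us}A_{\rm us}^{j-a}\Delta x_a=0$ for all $j\in K_i\cap[a,a+T]$. This set is a translate of $K_1\cap[a',a'+T]$, where $a'=a+d_1+\dots+d_{i-1}$. Since $A_{\rm us}$ is invertible, the rank condition gives $\Delta x_a=0$. Thus $V$ is positive definite.

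The form $V$ depends on $(i,a)$ only through the set $(K_i-a)\cap[0,T]$, for which there are finitely many possibilities. Hence there is a single constant $\kappa_1$ with
$$
\|\Delta x_{a+T+1}\|^2\le\kappa_1V\qquad\text{for all } i\ge1,\ a\ge1. \tag{10}
$$
Choose $\eta\in(0,1)$ and $\kappa_2$ with $\|A^j\Pi\|\le\kappa_2\eta^j$ for all $j\ge0$. The solution formula for (9) and the Cauchy–Schwarz inequality give
$$
\|\Pi\Delta x_a\|^2\le\kappa_2^2\Big(1+\frac1{1-\eta}\Big)\Big(\eta^a\|\Delta x_0\|^2+\sum_{j=0}^{a-1}\eta^{a-j-1}\|\Delta w_j\|^2\Big).
$$
Insert this into (10) with $t=a+T+1$, and absorb a factor $\eta^{-T-1}$ into the constants. This yields (2) for $t\ge T+2$, with $P_1=I$ and with $P_2,Q,R$ multiples of the identity. For the finitely many $t\le T+1$, the solution formula gives (2) after enlarging $P_2$ and $Q$. ∎

## V. EXAMPLE

With regular sampling, the horizon condition in [5] is $4\lambda\eta^M<1$. The additional factor $\lambda$ in Theorem 1 comes from the cut at $r$ in (8). The following example shows that it cannot be removed in general.

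**Proposition 1.** *For every $\alpha>0$ and $\gamma<2$, there is a system with a finite state set that satisfies Assumption 1 with $d_i\equiv2$ and $\alpha\lambda^\gamma\eta^4<1$, but for which the scheme (4)–(5) with $M=4$ is not RGES.*

*Proof:* Let $N\ge2$ and $\mathbb U=\mathbb W=\{0\}$. Let $\mathbb X\subset\mathbb R$ consist of the seven points of the orbit
$$
3\mapsto-N\mapsto5\mapsto4\mapsto2\mapsto1/N\mapsto0\mapsto0,
$$
which defines $f$. Put $h(-N)=h(4)=0$ and $h(x)=x$ otherwise. Every $K_i$ equals $\{2,4,6,\ldots\}$. Take $P_1=1$, $P_2=\lambda=25N^4$, $Q=0$, $\eta=N^{-2}$, and $R$ sufficiently large depending on $N$. Then $\alpha\lambda^\gamma\eta^4=25^\gamma\alpha N^{4\gamma-8}<1$ for large $N$.

We first verify (2). Without the output term, it reads
$$
|\Delta x_t|\le5N^{2-t}|\Delta x_0|. \tag{11}
$$
This is clear for $t=0$, and for all $t$ if $\Delta x_1=0$. Otherwise $|\Delta x_0|\ge1$, and (11) holds for $t=1,2$ because $|\Delta x_1|\le N+5\le5N$ and $|\Delta x_2|\le5$. For $t\ge3$ and $\Delta x_2\ne0$, there are two cases.

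- If $\Delta y_2\ne0$, a large $R$ ensures (2), since $\mathbb X$ is finite and $\Delta x_t=0$ for $t\ge6$.
- If $\Delta y_2=0$, the two states at time $2$ are $4$ and $0$. One trajectory then starts at $-N$ and the other at a nonnegative point. Thus $|\Delta x_0|\ge N$, $|\Delta x_3|=2$, $|\Delta x_4|=1/N$ and $\Delta x_5=0$, which gives (11).

Now let $x_0=0$ and $\hat x_0=4$, so that all measurements are zero and $\hat x_1=2$. Suppose that $k$ is odd and $\hat x_k=2$. At time $k+4$, the window is $[k,k+4]$, with measurements at $k+1$ and $k+3$. The initial states that reproduce both measurements are exactly $3$, $1/N$ and $0$. For large $R$, the minimizer starts at the one closest to the prior $2$, namely $3$. Hence $\hat x_{k+4}=2$. By induction, $|\hat e_t|=2$ for all $t\equiv1\pmod4$, although no disturbance acts. ∎

The proposition concerns only the exponent of $\lambda$. We do not claim that the constant $4$ is optimal.

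## VI. CONCLUSION

Under sample-based exponential i-IOSS and the condition $4\lambda^2\eta^M<1$, robust exponential stability of sample-based MHE follows from one chain of inequalities and one induction on the cost of the true trajectory. The argument recovers the constants of [1], applies to every horizon rule satisfying (3), and does not require $M\ge d_{\max}$. We also derived the linear criterion of [1] directly from a positive definite quadratic form, and showed that the power $\lambda^2$ cannot be lowered for the general class of systems considered.
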